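# Low rank approximation with O(k/ε) samples and O(log n) random bits using error correcting codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized low rank approximation multiplies an $m\times n$ matrix by a sampling matrix with $\ell$ columns. Error correcting codes were proposed as a source of sampling matrices in order to keep both $\ell$ and the amount of randomness small. In the published constructions known to us, either $\ell$ is superlinear in the target rank $k$, or the number of random bits is superlogarithmic. We use codes to construct, in polynomial time, a sampling matrix with neither loss.

(i) With $O(\log n)$ random bits and $O(k/\epsilon)$ samples, it gives a $(1+\epsilon)$ optimal rank-$k$ approximation in the Frobenius norm, with probability at least $0.9$.

(ii) The same holds for least squares regression with $d$ unknowns and $O(d/\epsilon)$ samples.

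(iii) For fixed $\gamma,\delta>0$ and all sufficiently large $\ell\le n$, its smallest singular value on any given $k$-dimensional subspace is at least $1-\sqrt{k/\ell}-\gamma$, with probability at least $1-\delta$. Up to $\gamma$, this is the Gaussian value. The number of random bits is $O(\gamma^{-2}\log n)$.

(iv) For fixed $\epsilon$, the number of bits in (i) is optimal up to a constant factor whenever $\ell<n$.

The singular value guarantee is a lower bound only, and the constants are large.

## I. Introduction

A standard way to approximate a large matrix $A\in\mathbb R^{m\times n}$ is to form $A\Omega$, for a random $n\times\ell$ matrix $\Omega$, and to look for a rank-$k$ approximation inside its range [2], [3]. A Gaussian $\Omega$ with $\ell=O(k/\epsilon)$ columns gives a Frobenius norm error within a factor $1+\epsilon$ of the best possible. It also consumes $n\ell$ random numbers.

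Ubaru, Mazumdar and Saad [1] proposed to build $\Omega$ from an error correcting code. They sought the Gaussian number of samples from a matrix that is as close to deterministic as possible. Their $O(k/\epsilon)$ bound uses a code of dual distance greater than $k$, together with $n$ random signs. This leaves open how little randomness is compatible with that number of samples.

For fixed $\epsilon$, a dimension count shows that about $\log n$ bits are necessary. The known upper bounds come in two kinds.

- *Linear sample size.* Sign matrices with $O(k)$-wise independent entries use $O(k\log n)$ bits [4]. The trace method needs only $O(\log k)$-wise independence. After a preliminary CountSketch [5], [6], this gives $O(\log n+\log^2k)$ bits. The recent optimal results for sparse embeddings [7] and for repeated Hadamard transforms [8] are stated for fully independent signs.
- *Logarithmic randomness.* CountSketch needs order $k^2$ samples. The trace method with a constant degree of independence, as in [6], gives $k^{1+c}$ samples for any fixed $c>0$. Matrix Chernoff bounds, including the version for expander walks [9], lose at least a factor $\log k$.

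A seed of $O(\log n)$ bits is significant because all its values can be enumerated in polynomial time. It gives one explicit list of $n^{O(1)}$ matrices such that, for every input, most members of the list succeed. Apers, Edenhofer, Mathieu-Bloise and Mukhopadhyay [10] recently studied such lists under the name of robust subspace designs. Their polynomial-size sketching family has $\ell=\Theta(k^2)$, and they ask whether polynomial size is possible with $\ell=k$.

### Our Contribution

We obtain linear sample size and logarithmic randomness together. Fix $\gamma,\delta>0$ and let $\ell\le n$ be sufficiently large. From $O(\gamma^{-2}\log n)$ bits we generate a matrix $\Omega$ with $\mathbb E\,\Omega\Omega^\top=I$ such that
$$\Pr\Big[\sigma_k(V^\top\Omega)\ge 1-\sqrt{k/\ell}-\gamma\Big]\ge1-\delta$$
for every $n\times k$ matrix $V$ with orthonormal columns and $k\le\ell$ (Theorem 1). Thus any fixed oversampling ratio $\ell/k>1$ gives a constant lower bound. We deduce the $O(k/\epsilon)$ bounds for low rank approximation and regression, with success probability $0.9$ (Theorems 9 and 11).

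We do not bound the largest singular value of $V^\top\Omega$. Our matrix is therefore a subspace injection in the sense of Camaño, Epperly, Meyer and Tropp [11], and we do not claim that it is a two-sided embedding. We also do not settle the case $\ell=k$ of [10].

Several ingredients come from earlier work. Gradual reduction, with a different amount of independence at each stage, appears in [12], [13]. Averaging over a small-bias set of Pauli matrices is due to Ambainis and Smith [14], and sums of random Pauli matrices were compared with Gaussian matrices in [15]. The moving barrier below the spectrum comes from [16], [17]. The new ingredient is a tree of short seeds, which allows the same samples to be used again and again to reduce the number of small singular values.

*Outline.* Section II collects notation and standard facts. Sections III–V give the construction, the algorithm and its cost. Section VI contains the analysis, and Section VII treats regression. Section VIII proves the lower bound on randomness.

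## II. Preliminaries

### A. Notation and Definitions

All matrices are real. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_j$ for the $j$th largest singular value, and $A_k$ for a best rank-$k$ approximation of $A$. An *isometry* is a matrix with orthonormal columns. For symmetric $\Gamma$, let $N(\Gamma,z)$ be the number of eigenvalues smaller than $z$. Logarithms have base 2, and $x_+=\max\{x,0\}$.

We use three facts about a matrix $Z$ with independent standard normal entries.

**(G1)** If $Z$ has $a$ rows and $K$ is symmetric, direct calculation gives
$$\mathbb E\|ZKZ^\top-(\operatorname{tr}K)I\|_F^2=a(a+1)\|K\|_F^2,\qquad \operatorname{Var}\operatorname{tr}(ZKZ^\top)=2a\|K\|_F^2 .$$

**(G2)** If $Z$ is $a\times k$ and $x\geq0$, then with probability at least $1-2e^{-x^2/2}$ the spectrum of $Z^\top Z$ lies in $[(\sqrt a-\sqrt k-x)_+^2,\ (\sqrt a+\sqrt k+x)^2]$ [21].

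**(G3)** Suppose $Z$ is $a\times k$, with $L\to\infty$, $a/L\to t>0$ and $k/L\to y>0$. Each moment $k^{-1}\operatorname{tr}(Z^\top Z/L)^i$ converges in mean square to the corresponding moment of a Marchenko–Pastur law $\pi_{t,y}$. This law has compact support contained in $[(\sqrt t-\sqrt y)_+^2,\infty)$. For $z$ below this interval, $\psi(z)=y\int(x-z)^{-1}d\pi_{t,y}(x)$ satisfies [22, Ch. 3]
$$z=\frac{t}{1+\psi(z)}-\frac{y}{\psi(z)}.$$

### B. Error Correcting Codes

We need two classical families of codes.

*Dual BCH codes.* For $s,p\ge2$ there is an explicit binary linear code of length $s$, dimension $O(p\log s)$ and dual distance greater than $p$. A uniform codeword, written in signs, gives $s$ unbiased $p$-wise independent signs [18].

*Small-bias codes.* For $\nu\ge1$ and $0<\rho<1$ there is an explicit list of $O((\nu/\rho)^2)$ vectors in $\mathbb F_2^{\nu}$ whose uniform element $u$ satisfies $|\mathbb E(-1)^{u\cdot v}|\le\rho$ for all $v\ne0$ [19]. We call the list $\rho$-biased. It consists of the columns of a generator matrix of a Reed–Solomon code concatenated with a Hadamard code.

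## III. Construction of the Sampling Matrix

### A. Code sums

Let $d=2^\nu$, and index the coordinates of $\mathbb R^d$ by $\mathbb F_2^\nu$. For $u=(a,b)\in\mathbb F_2^{2\nu}$, define the signed permutation matrix $P_u$ by
$$P_ue_x=(-1)^{b\cdot x}e_{x+a}.$$
Put $\omega(u)=a\cdot b$ and $[u,u']=a\cdot b'+a'\cdot b$. The matrices $P_u/\sqrt d$ form an orthonormal basis of $\mathbb R^{d\times d}$, and
$$P_uP_{u'}=(-1)^{[u,u']}P_{u'}P_u,\qquad P_u^\top=(-1)^{\omega(u)}P_u. \tag{1}$$

Given $0<\lambda<1$, take a $(\lambda^2/16)$-biased list in $\mathbb F_2^{2\nu}$. Let $u_1,\dots,u_s$ be the sums of all ordered pairs from this list. Repeat the whole sequence, if necessary, so that $s\ge1/\lambda$. A **$(d,p,\lambda)$ code sum** is the random matrix
$$X=\frac1{\sqrt s}\sum_{i=1}^s\varepsilon_iP_{u_i},$$
where $(\varepsilon_i)$ is a uniform dual BCH codeword giving $p$-wise independent signs. It uses $O(p\log(2\nu/\lambda))$ bits, and $\mathbb E X^\top X=I$.

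### B. The tree

Fix $\gamma\in(0,1)$ and put $\beta=1/\lceil100/\gamma^2\rceil$. Throughout, $\ell\le n$ and $\ell$ is sufficiently large in terms of $\beta$.

Let $r_1$ be the power of two in $(\beta\ell/2,\beta\ell]$, and set
$$b_1=\lfloor\ell/r_1\rfloor,\qquad L=b_1r_1.$$
Then $1/\beta\le b_1<2/\beta$ and $(1-\beta)\ell<L\le\ell$.

Put $\theta=\lceil(\log\ell)^{1/10}\rceil$ and $q=7\theta/\beta$. Let $J$ be the least integer with $3^{J-1}\theta\ge3\log\ell$. For $1\le j\le J$, define
$$b_j=2^{j-1}b_1,\qquad h_j=1/b_j,\qquad r_j=h_jL,\qquad \eta_j=2^{-3^{J-j}\theta/2}.$$
Set $T_1=2^{\lceil\log n\rceil}\eta_1^{-2}$ and $T_j=\eta_j^{-2}$ for $j\ge2$. The intermediate dimensions are
$$d_j=r_1T_j\quad(1\le j\le J),\qquad d_{J+1}=r_J .$$
They are decreasing powers of two, and $d_1\ge n$. We will repeatedly use the following consequence of these choices:
$$b_J,\ J,\ q=O(\log\ell),\qquad\text{while } T_J=2^\theta\text{ grows faster than every power of }\log\ell. \tag{2}$$

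Take a tree of depth $J$ whose root has $b_1$ children and whose other internal nodes have two children. There are $b_j$ nodes at depth $j$. Give each node $v$ at depth $j\geq1$ two objects, with all choices independent:

- a code sum $X_v$, with parameters $(d_j,8,T_j^{-8})$ if $j<J$, and $(d_J,4q,T_J^{-20q})$ if $j=J$;
- a $d_{j+1}\times d_j$ matrix $S_v$ that selects, uniformly at random, one of the $d_j/d_{j+1}$ consecutive blocks of coordinates.

Put $Y_v=\sqrt{d_j/d_{j+1}}\,S_vX_v$, so that $\mathbb EY_v^\top Y_v=I$. For each path $v_1,\dots,v_J$ from depth 1 to a leaf, form the $r_J\times d_1$ matrix
$$\sqrt{h_J}\;Y_{v_J}\cdots Y_{v_1}.$$
Stack these matrices, in the left-to-right order of the leaves, to get an $L\times d_1$ matrix $\Phi$. The **sampling matrix** $\Omega$ consists of the first $n$ rows of $\Phi^\top$, with $\ell-L$ zero columns appended.

### C. Intuition

Low-order moments can show that only a small fraction of the eigenvalues of $V^\top\Omega\Omega^\top V$ are too small. They cannot show that none are.

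Now add the samples in blocks. Adding a block never lowers an eigenvalue. If a fraction $\eta$ of the eigenvalues lag behind, a fresh block raises all but a fraction of about $\eta^2$. This uses only eighth moments, to accuracy polynomial in $\eta$, so a short seed suffices. The costs of successive squarings form a geometric series.

There are about $\log\log\ell$ squarings, and using new samples for each would increase $\ell$ by that factor. The tree avoids this. At every depth it divides the *same* samples into blocks that each have a fresh seed. Deep levels have many blocks and short seeds, while shallow levels have few blocks and long seeds.

## IV. Algorithm

We use the usual range finder [2], followed by truncation.

**Algorithm 1.** Input: $A\in\mathbb R^{m\times n}$, a rank $k$, and a sample size $\ell$.

1. Generate $\Omega$ as in Section III. If $\ell>n$, take $\Omega=I$.
2. Compute an orthonormal basis $Q$ of the range of $A\Omega$.
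3. Return $\hat A_k=Q(Q^\top A)_k$.

## V. Computational Cost

A node at depth $j<J$ uses $O(\log T_j+\log\log d_j)=O(\log T_j)$ bits. Since $3^{J-1}\theta\le9\log\ell$, the internal nodes together use
$$O\Big(b_1\log n+b_1\log\ell\sum_{j\ge1}(2/3)^{j-1}\Big)=O(\beta^{-1}\log n)$$
bits.

A leaf uses $O(q^2\theta)=O(\beta^{-2}(\log\ell)^{0.3})$ bits. Since $3^{J-1}\le9(\log\ell)^{0.9}$ and $\log_32<2/3$, there are $O(\beta^{-1}(\log\ell)^{0.6})$ leaves. For large $\ell$ they use at most $\log\ell$ bits in all. The seed length is therefore $O(\gamma^{-2}\log n)$, with an absolute constant.

All dimensions and code lengths are $n^{O(1)}$. The matrix $\Omega$ is a scalar multiple of an integer matrix, and it can be computed from the seed in polynomial time. Corollary 10 gives a variant that can be applied in input sparsity time.

## VI. Analysis

### A. Setup

**Theorem 1 (Sampling matrix).** *There is an absolute constant $C$ with the following property. For every $\gamma,\delta\in(0,1)$ there is $\ell_0$ such that, whenever $\ell_0\le\ell\le n$, the matrix $\Omega$ is computed in polynomial time from at most $C\gamma^{-2}\log n$ random bits and satisfies $\mathbb E\,\Omega\Omega^\top=I$. Moreover, for every isometry $V\in\mathbb R^{n\times k}$ with $k\le\ell$:*

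1. *With probability at least $1-\delta$,*
$$\sigma_k(V^\top\Omega)\ge1-\sqrt{k/\ell}-\gamma.$$
2. *For every fixed matrix $B$ with $V^\top B=0$,*
$$\mathbb E\|V^\top\Omega\Omega^\top B\|_F^2\le\frac{5k}{\ell}\|B\|_F^2 .$$

Pad $V$ with zero rows so that it has $d_1$ rows. Put
$$y=k/L,\qquad\kappa=1-\sqrt y.$$
Then $\kappa\ge1-\sqrt{k/\ell}-\beta$. Part 1 is vacuous if $\kappa<\sqrt\beta$, so in its proof we assume $\kappa\ge\sqrt\beta\ge10\beta$. The notation $o(1)$ refers to $\ell\to\infty$ with $\beta$ fixed, uniformly in $n$, $k$ and $V$.

For a node $v$ at depth $j$, with ancestors $v_1,\dots,v_{j-1}$, its *input* is
$$U_v=Y_{v_{j-1}}\cdots Y_{v_1}V\in\mathbb R^{d_j\times k}.$$
The part of the tree below $v$ is described by a positive semidefinite matrix $M_v$ of order $d_{j+1}$. For a leaf, $M_v=I$. Otherwise,
$$M_v=\sum_{v'\text{ child of }v}X_{v'}^\top S_{v'}^\top M_{v'}S_{v'}X_{v'} .$$
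By induction, $M_v$ has rank at most $r_j$ and mean $(r_j/d_{j+1})I$. The rows of $\Phi$ below $v$ contribute
$$G_v=\frac{d_j}{L}\,U_v^\top X_v^\top S_v^\top M_vS_vX_vU_v \tag{3}$$
to $V^\top\Omega\Omega^\top V$. The four matrices $U_v,X_v,S_v,M_v$ are independent.

Let $\mathcal T_j=\{0,h_j,2h_j,\dots,1\}$. For $t\in\mathcal T_J$, let $\Gamma_t$ be the contribution of the first $tL$ rows of $\Phi$. If $v$ is the $(i+1)$st node at depth $j$, we say that it *starts* at $t=ih_j$. Then
$$\Gamma_{t+h_j}=\Gamma_t+G_v,$$
and $\Gamma_t$ does not depend on $X_v$. Our goal is a lower bound on $\Gamma_1=V^\top\Omega\Omega^\top V$.

### B. Code sums and Gaussian moments

Let $\mu$ be the distribution of a uniform element of the list $u_1,\dots,u_s$ in a code sum. Define
$$\Psi(M)=\mathbb E_{u\sim\mu}P_uMP_u^\top,\qquad \Psi'(M)=\mathbb E_{u\sim\mu}P_uMP_u .$$
By (1), transposing both outer factors changes neither map. Let $\Psi_0,\Psi_0'$ be the same maps for the uniform distribution $\mu_0$ on $\mathbb F_2^{2\nu}$. Norms of these maps are taken with respect to the Frobenius norm.

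**Lemma 2.** *We have $\Psi_0(M)=(\operatorname{tr}M)I/d$ and $\|\Psi_0'\|=1/d$. Each of $\|\Psi-\Psi_0\|$, $\|\Psi'-\Psi'_0\|$ and $\max_u|\mu(u)-d^{-2}|$ is at most $\lambda$.*

*Proof.* By (1), each $P_v$ is an eigenvector of $\Psi$ and of $\Psi'$. The eigenvalues are $\mathbb E(-1)^{[u,v]}$ and $\mathbb E\chi(u)$, where $\chi(u)=(-1)^{\omega(u)+[u,v]}$. Under $\mu_0$ they equal $\mathbf 1_{v=0}$ and $\pm1/d$.

Put $\rho=\lambda^2/16$. The distribution $\mu$ is $\rho$-biased. This bounds $\|\Psi-\Psi_0\|$ and, by Fourier inversion, $|\mu(u)-d^{-2}|$. Parseval's identity also gives $\|\mu-\mu_0\|_1\le d\rho$. This bounds $\|\Psi'-\Psi_0'\|$ when $d\le\rho^{-1/2}$.

For larger $d$ we use the argument that sums of small-bias variables fool quadratic polynomials [20]. Let $u,u',u''$ be independent elements of the original biased list. Since $\chi(u+u')=\chi(u)\chi(u')(-1)^{[u,u']}$, the Cauchy–Schwarz inequality gives
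$$|\mathbb E\chi(u+u')|^2\le\mathbb E_{u',u''}\big|\mathbb E_u(-1)^{[u,u'+u'']}\big|\le\rho+\Pr[u'=u'']\le2\rho+d^{-2}.$$
Hence $\|\Psi'-\Psi_0'\|\le\sqrt{2\rho}+2/d\le4\sqrt\rho=\lambda$. ∎

A *word* is a product of random matrices, their transposes, and fixed matrices of spectral norm at most one. Smaller fixed matrices are padded with zeros to order $d$. Write $\tau=d^{-1}\operatorname{tr}$.

**Lemma 3 (Moment comparison).** *Let $f$ be $\tau(w)$ or $\tau(w)\tau(w')$, where $w,w'$ are words in independent $(d,p,\lambda)$ code sums, with at most $p$ random factors in total. Replacing the code sums by independent matrices of independent $N(0,1/d)$ entries changes $\mathbb Ef$ by at most $2p^{2p}\lambda$.*

*Proof.* We may treat the signs as fully independent. Let $p'$ be the number of random factors. If $p'$ is odd, both expectations vanish.

First replace the signs by standard normal variables, and expand every code sum. Each term is $s^{-p'/2}$, times a product of $p'$ scalar variables, times a number in $[-1,1]$. Its expectation changes only if every variable occurs an even number of times and some variable occurs at least four times. There are at most $p^ps^{p'/2-1}$ such terms, and each scalar moment changes by at most $p^p$. The total change is at most $p^{2p}/s\le p^{2p}\lambda$.

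By Wick's formula, the new expectation is a sum over pairings of factors that belong to the same code sum. There are at most $p^p$ pairings. In each, every pair receives its own independent $P_u$, with $u\sim\mu$. A matrix of independent $N(0,1/d)$ entries can be written as $d^{-1}\sum_ug_uP_u$ with standard normal $g_u$. So the Gaussian expectation is the same sum with $\mu_0$ in place of $\mu$.

Change $\mu$ to $\mu_0$ one pair at a time, keeping the other indices fixed. Below, $M$ and $M'$ have spectral norm at most one. If both factors lie in the same trace, that trace changes in expectation by
$$\tau\big((\Psi-\Psi_0)(M)M'\big)\quad\text{or}\quad\tau\big((\Psi'-\Psi'_0)(M)M'\big).$$
By Lemma 2, this is at most $\lambda$ in absolute value. If the factors lie in different traces, the change is at most
$$\lambda\sum_u|\tau(P_uM)\,\tau(P_uM')|\le\lambda,$$
because $\sum_u\tau(P_uM)^2=\|M\|_F^2/d\le1$. The total change in this step is at most $p^{p+1}\lambda$. ∎

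Since $d_j\le LT_j$, Lemma 3 and (2) have the following consequences for large $\ell$. Consider a linear combination of unnormalized traces of words, and call the sum of the absolute values of its coefficients its *weight*.

**(M1)** At depth $j<J$, if each word has at most 8 random factors and the weight is at most $T_j^5$, the expectation is within $LT_j^{-3/2}$ of its Gaussian value.

**(M2)** At depth $J$, if each word has at most $4q$ random factors and the weight is at most $T_J^{4q}$, the expectation is within $L/T_J$ of its Gaussian value.

### C. The tree above and below a node

Let $\hat U_v$ be an isometry nearest to $U_v$ in the Frobenius norm. Define $\hat G_v$ by (3), with $\hat U_v$ in place of $U_v$.

**Lemma 4.** *For a node $v$ at depth $j$ there is a random matrix $F_v\succeq0$ such that*
$$G_v\succeq(1-\beta)\hat G_v-\beta h_jI-F_v,\qquad \mathbb E\operatorname{rank}F_v\le\frac{24L}{\beta^3T_j}.$$

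*Proof.* Put $\rho_j=(\mathbb E\|U_v-\hat U_v\|_F^2)^{1/2}$, so that $\rho_1=0$. For $j<J$, a child of $v$ has input
$$Y_v\hat U_v+Y_v(U_v-\hat U_v).$$
The second term has mean square norm $\rho_j^2$. The distance from the first term to an isometry is at most $\|\hat U_v^\top Y_v^\top Y_v\hat U_v-I\|_F$, since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$. By (G1) and (M1), this quantity has mean square at most
$$k(k+1)/d_{j+1}+LT_j^{-3/2}\le3L^2/d_{j+1}.$$
Thus $\rho_{j+1}\le\rho_j+\sqrt3L/\sqrt{d_{j+1}}$. Successive dimensions decrease by a factor of at least four, so
$$\rho_j^2\le12L^2/d_j\le24L/(\beta T_j).$$

Define $D_v$ by (3), with $U_v-\hat U_v$ in place of $U_v$. Then $\mathbb E\operatorname{tr}D_v=h_j\rho_j^2$. The inequality $\|a+b\|_2^2\ge(1-\beta)\|a\|_2^2-\beta^{-1}\|b\|_2^2$ gives
$$G_v\succeq(1-\beta)\hat G_v-\beta^{-1}D_v.$$
Let $F_v$ be the part of $\beta^{-1}D_v$ with eigenvalues greater than $\beta h_j$. Its rank is at most $\operatorname{tr}D_v/(\beta^2h_j)$. ∎

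Call a node $v$ at depth $j$ *full* if at least $(1-\beta)r_j$ eigenvalues of $M_v$ are at least $1-\beta$.

**Lemma 5.** *For a node $v$ at depth $j$, we have $\mathbb E\|M_v\|_F^2\le(1+8/T_J)r_j$. With probability $1-o(1)$, all nodes are full.*

*Proof.* Let $M$ be a fixed symmetric matrix, and let $X$ be a $(d,p,\lambda)$ code sum with $p\geq4$. Then $\mathbb EX^\top MX=\Psi(M)$. The products $\varepsilon_i\varepsilon_{i'}$ with $i<i'$ are orthonormal. Hence, for independent $u,u'\sim\mu$,
$$\begin{aligned}
\mathbb E\|X^\top MX-\Psi(M)\|_F^2
&\le\tfrac12\mathbb E\|P_u^\top MP_{u'}+P_{u'}^\top MP_u\|_F^2\\
&=\|M\|_F^2+\mathbb E\operatorname{tr}\big(\Psi'(MP_{u'})MP_{u'}\big)\\
&\le(1+\lambda+1/d)\|M\|_F^2 .
\end{aligned}$$
Lemma 2 also gives
$$\|\Psi(M)\|_F^2\le(\operatorname{tr}M)^2/d+\lambda^2\|M\|_F^2\le\big(\operatorname{rank}(M)/d+\lambda^2\big)\|M\|_F^2 .$$

Let $v',v''$ be the children of $v$. Condition on $M'=S_{v'}^\top M_{v'}S_{v'}$ and on the corresponding matrix $M''$. The conditional mean of $M_v$ is $\Psi(M'+M'')$, and its two summands are independent. Each of $r_j/d_{j+1}$, $\lambda$ and $1/d_{j+1}$ is at most $1/T_{j+1}$. Therefore
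$$\mathbb E\|M_v\|_F^2\le(1+6/T_{j+1})\,\mathbb E\big(\|M_{v'}\|_F^2+\|M_{v''}\|_F^2\big).$$
Induction from the leaves proves the first claim.

Let $x_1,\dots,x_{r_j}$ be the largest $r_j$ eigenvalues of $M_v$. Since $\mathbb E\operatorname{tr}M_v=r_j$, we have $\mathbb E\sum_i(x_i-1)^2\le8r_j/T_J$. Thus $v$ fails to be full with probability at most $8/(\beta^3T_J)$. There are fewer than $2b_J$ nodes, so (2) completes the proof. ∎

### D. The bulk of the spectrum

Define
$$\phi=\sqrt y/\kappa,\qquad g(t)=\kappa(t-\sqrt y)=\frac t{1+\phi}-\frac y\phi .$$
Then $1+\phi=1/\kappa$ and $g(1)=\kappa^2$. For $0\le t\le1$,
$$-1\le g(t)\le(\sqrt t-\sqrt y)_+^2. \tag{4}$$
Indeed, $g(t)\le0$ for $t\le y$, and $(\sqrt t-\sqrt y)^2-g(t)=\sqrt y\,(1-\sqrt t)^2$.

Call $\Gamma_t$ *regular* if, after at most $\eta_JL$ of its eigenvalues are discarded, the remaining eigenvalues $x_i$ satisfy
$$x_i>g(t)-5\beta,\qquad\frac1L\sum_i\frac1{x_i-g(t)+5\beta}\le\frac{\phi+\beta}{1-\beta}. \tag{5}$$

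**Lemma 6.** *With probability $1-o(1)$, the matrix $\Gamma_t$ is regular for every $t\in\mathcal T_J$.*

*Proof.* For $t\in\mathcal T_1$, let $\hat\Gamma_t$ be the sum of $\hat G_v$ over the first $tb_J$ leaves. Put
$$f_t(x)=1/\max\{x-g(t)+2\beta,\ \beta\}.$$
We first show that, with probability $1-o(1)$,
$$N(\hat\Gamma_t,g(t)-\beta)\le\eta_JL/2,\qquad L^{-1}\operatorname{tr}f_t(\hat\Gamma_t)\le\phi+\beta . \tag{6}$$
The size of $\mathcal T_1$ is bounded, so it suffices to treat one value of $t$. The case $t=0$ is immediate.

Condition on everything except the code sums at the leaves. Replacing these by Gaussian matrices turns $\hat\Gamma_t$ into $W=Z^\top Z/L$, where $Z$ is a $tL\times k$ standard normal matrix.

*The first inequality.* By (G2) and (4), the spectrum of $W$ lies in $[g(t)-\beta/2,\,5]$, except with probability $2e^{-\beta^2L/32}$. Integrating the upper tail in (G2) gives $\mathbb E\|5I-W\|_2^{4q}\le e^{O(q)}$. Since $q=o(L)$, the Cauchy–Schwarz inequality on the exceptional event yields
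$$\mathbb E\operatorname{tr}(5I-W)^{2q}\le2k\,(5-g(t)+\beta/2)^{2q}.$$
The expansion of $\operatorname{tr}(5I-\hat\Gamma_t)^{2q}$ has weight at most $(5+b_JT_J)^{2q}\le T_J^{4q}$. Each eigenvalue below $g(t)-\beta$ contributes at least $(5-g(t)+\beta)^{2q}$ to this trace. By (M2),
$$\mathbb EN(\hat\Gamma_t,g(t)-\beta)\le2k(1-\beta/14)^{2q}+L/T_J\le3L/T_J .$$
Since $\eta_J=T_J^{-1/2}$, Markov's inequality proves the first part of (6).

*The second inequality.* It is trivial if $y\le\beta^2$, because $f_t\le1/\beta$. Suppose that its failure probability does not tend to zero uniformly. We may then pass to a sequence of counterexamples with $\ell\to\infty$, with $t$ fixed, and with $y$ converging in $[\beta^2,(1-\sqrt\beta)^2]$. The quantities $\phi$, $g(t)$ and $f_t$ converge as well, the last uniformly. For the rest of this paragraph, use the same symbols for the limits. For each fixed $i$, Lemma 3 shows that the first two moments of $k^{-1}\operatorname{tr}\hat\Gamma_t^i$ differ by $o(1)$ from those of $k^{-1}\operatorname{tr}W^i$. By (G3) and the method of moments, the spectral distribution of $\hat\Gamma_t$ converges weakly in probability to $\pi_{t,y}$. Using (4), we get
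$$L^{-1}\operator{tr}f_t(\hat\Gamma_t)\longrightarrow\psi(g(t)-2\beta)\quad\text{in probability}.$$
The function $\psi$ is continuous on $(-\infty,g(t))$ and tends to zero at $-\infty$. By (G3), $\psi(z)=\phi$ would force $z=g(t)$. Hence $\psi(g(t)-2\beta)<\phi$, a contradiction.

*Passing to $\Gamma_t$.* Let $F$ be the sum of $F_v$ over all leaves. By Lemma 4 and (2), $\operatorname{rank}F\le\eta_JL/2$ with probability $1-o(1)$. Given $t\in\mathcal T_J$, round it down to $t'\in\mathcal T_1$. Then
$$\Gamma_t\succeq\Gamma_{t'}\succeq(1-\beta)\hat\Gamma_{t'}-\beta I-F.$$
By Weyl's inequalities and (6), all but $\eta_JL$ eigenvalues $x_i$ of $\Gamma_t$ can be matched one-to-one with eigenvalues $\hat x_i\ge g(t')-\beta$ of $\hat\Gamma_{t'}$, in such a way that $x_i\ge(1-\beta)\hat x_i-\beta$. Since $g(t)\le g(t')+\beta$ and $g(t')\le1$,
$$x_i-g(t)+5\beta\ge(1-\beta)(\hat x_i-g(t')+2\beta)=\frac{1-\beta}{f_{t'}(\hat x_i)}.$$
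Now (5) follows from (6). ∎

### E. Removing the small eigenvalues

Lemma 6 still allows a fraction $\eta_J$ of the eigenvalues to be arbitrarily small. We remove them by comparison with the barriers
$$z_a(t)=g(t)-8\beta t-a,$$
which move at speed $\kappa-8\beta$. The next lemma is the squaring step.

**Lemma 7 (One block).** *Let $v$ be a node at depth $j<J$ that starts at $t$. Put $h=h_j$, and fix $a\ge5\beta$ and $\eta>0$. Let $\mathcal E$ be the event that $v$ is full, $\Gamma_t$ is regular, and $N(\Gamma_t,z_a(t))\le\eta L$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(N\big(\Gamma_{t+h},z_{a+2h}(t+h)\big)-N\big(\Gamma_t,z_{a+2h}(t)\big)\Big)_+\Big]\le\frac{25L}{\beta^3h}\Big(\eta^2+\frac1{T_j}\Big).$$

*Proof.* The event $\mathcal E$ does not depend on $X_v$. Condition on all the other randomness, and assume that $\mathcal E$ holds.

Let $\Pi$ be the projector onto the leading $r=\lceil(1-\beta)r_j\rceil$ eigenvectors of $M_v$. Put
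$$H=\frac{d_j}L\,\hat U_v^\top X_v^\top S_v^\top\Pi S_vX_v\hat U_v,\qquad\alpha=(1-\beta)^2.$$
Fullness and Lemma 4 give
$$G_v\succeq\alpha H-\beta hI-F_v. \tag{7}$$

Set $z=z_{a+2h}(t)$ and $z'=z+(\kappa-7\beta)h$. Decompose
$$\mathbb R^k=\mathcal W_0\oplus\mathcal W_1\oplus\mathcal W_2$$
according to whether the eigenvalues of $\Gamma_t$ lie below $z$, in $[z,z+2h)$, or in $[z+2h,\infty)$. Then $w=\dim\mathcal W_1\le\eta L$.

Let $R$ equal $(\Gamma_t-z'I)^{-1}$ on $\mathcal W_2$ and zero on its orthogonal complement. We have $0\preceq R\preceq I/h$ and $z'\le g(t)-5\beta$. Regularity and (2) therefore give
$$1+\frac{\operatorname{tr}R}L\le1+\frac{\phi+\beta}{1-\beta}+\frac{\eta_J}h\le\frac{1+3\beta}\kappa . \tag{8}$$

*Reduction to $\mathcal W_1$.* Take $x=x_1+x_2$ with $x_i\in\mathcal W_i$. Since $(x-\kappa x_1)^\top H(x-\kappa x_1)\ge0$,
$$x^\top Hx\ge(2\kappa-\kappa^2)\,x_1^\top Hx_1+2\kappa\,x_1^\top Hx_2 .$$
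Completing the square in $x_2$, and using $\alpha^2\le\alpha$, we obtain
$$x^\top(\Gamma_t+\alpha H-z'I)x\ge\alpha\,x_1^\top\Theta x_1-(\kappa-7\beta)h\|x_1\|_2^2. \tag{9}$$
Here $\Theta$ is the compression to $\mathcal W_1$ of $(2\kappa-\kappa^2)H-\kappa^2HRH$.

*The Gaussian calculation.* If $X_v$ is replaced by a Gaussian matrix, then $H=ZZ^\top/L$, where $Z$ is a $k\times r$ standard normal matrix. Let $Z_1$ be its $w\times r$ component in $\mathcal W_1$. Then
$$\Theta=\frac1LZ_1KZ_1^\top,\qquad K=(2\kappa-\kappa^2)I-\frac{\kappa^2}LZ^\top RZ.$$
The matrices $K$ and $Z_1$ are independent, because $R$ vanishes on $\mathcal W_1$. By (8), $\mathbb EK=cI$, where
$$c=2\kappa-\kappa^2(1+\operatorname{tr}R/L)\in[\kappa-3\beta,\,1].$$
Also by (8),
$$\xi:=\frac{\kappa^4\operatorname{tr}R^2}{L^2}\le\frac{2}{hL}\le\frac2r.$$
Hence (G1) gives $\mathbb E\|K\|_F^2=rc^2+r(r+1)\xi\le5r$ and $\operatorname{Var}\operatorname{tr}K=2r\xi\le4$. Applying (G1) again, conditionally on $K$,
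$$\mathbb E\|\Theta-(rc/L)I\|_F^2\le\frac{5rw(w+1)+4w}{L^2}\le14\eta^2hL .$$

*Return to the code sum.* The expansion of $\|\Theta-(rc/L)I\|_F^2$ has at most eight random factors in each word. Its weight is at most $(T_j+T_j^2/h+1)^2\le T_j^5$. By (M1) and (2), the actual matrix satisfies
$$\mathbb E\|\Theta-(rc/L)I\|_F^2\le14\eta^2hL+h^2L/T_j.$$
Let $e$ be the number of eigenvalues of $\Theta$ below $rc/L-\beta h$. Then
$$\mathbb Ee\le\frac{14\eta^2L}{\beta^2h}+\frac L{\beta^2T_j}. \tag{10}$$

The other eigenvalues of $\Theta$ are at least $(\kappa-5\beta)h$, and $\alpha(\kappa-5\beta)\ge\kappa-7\beta$. So (9) shows that $\Gamma_t+\alpha H-z'I$ is nonnegative on a subspace of codimension $N(\Gamma_t,z)+e$. Intersect this subspace with the kernel of $F_v$ and use (7). This gives
$$N(\Gamma_{t+h},z'-\beta h)\le N(\Gamma_t,z)+e+\operatorname{rank}F_v.$$
Finally, $z'-\beta h=z_{a+2h}(t+h)$. Taking expectations, and using (10) and Lemma 4, proves the lemma. ∎

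**Lemma 8.** *With probability $1-o(1)$, we have $\Gamma_1\succeq(\kappa^2-25\beta)I$.*

*Proof.* Let $\mathcal R$ be the event that all nodes are full and all $\Gamma_t$ are regular. It has probability $1-o(1)$. Let $\mathcal B(j,a,\eta)$ be the event that
$$N(\Gamma_t,z_a(t))\le\eta L\quad\text{for every }t\in\mathcal T_j .$$
Then $\mathcal R$ implies $\mathcal B(J,5\beta,\eta_J)$. Since $\mathcal T_j\subset\mathcal T_{j+1}$, the event $\mathcal B(j+1,a,\eta)$ implies $\mathcal B(j,a,\eta)$.

Fix $j<J$, $a\ge5\beta$ and $\eta\le\eta_J$, and put $\eta'=\max\{\eta^{3/2},\eta_j\}$. At $t=0$, no eigenvalue lies below $z_{a+2h_j}(0)<0$. So at each time in $\mathcal T_j$, the number below this barrier is at most the sum of the $1/h_j$ increments in Lemma 7. Markov's inequality and $T_j\ge\eta_j^{-2}$ give
$$\Pr\big[(\mathcal R\cap\mathcal B(j,a,\eta))\setminus\mathcal B(j,a+2h_j,\eta')\big]\le\frac{25(\eta^2+1/T_j)}{\beta^3h_j^2\,\eta'}\le50\beta^{-3}b_J^2\sqrt{\eta_J}. \tag{11}$$

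Apply (11) three times at each depth $j=J-1,\dots,1$. Since $(3/2)^3>3$ and $\eta_j=\eta_{j+1}^3$, these three applications improve the fraction from $\eta_{j+1}$ to $\eta_j$. The final value of $a$ is at most
$$5\beta+6\sum_jh_j\le17\beta.$$
The probability that $\mathcal R$ holds and some application fails is at most $150J\beta^{-3}b_J^2T_J^{-1/4}$, which is $o(1)$ by (2).

Thus, with probability $1-o(1)$,
$$N(\Gamma_1,\kappa^2-25\beta)\le\eta_1L\le\ell^{-1/2}<1 .$$
The left side is an integer, so it is zero. ∎

*Proof of Theorem 1.* The seed length and running time were bounded in Section V. The identity $\mathbb E\,\Omega\Omega^\top=I$ follows from $\mathbb EY_v^\top Y_v=I$.

For part 1, Lemma 8 gives, with probability $1-o(1)$,
$$\sigma_k(V^\top\Omega)\ge\kappa-5\sqrt\beta\ge1-\sqrt{k/\ell}-\gamma.$$

For part 2, take orthogonal unit vectors $x,x'\in\mathbb R^{d_1}$. Then
$$x^\top\Phi^\top\Phi x'=\frac{d_1}L\sum_{v\text{ at depth }1}x^\top X_v^\top S_v^\top M_vS_vX_vx'.$$
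The summands are independent and have mean zero. Given $S_v$ and $M_v$, a summand would have second moment $\|M_v\|_F^2/d_1^2$ if $X_v$ were Gaussian. By Lemma 3, the true second moment exceeds this by at most
$$2\cdot8^{16}\,d_1T_1^{-8}\|M_v\|_2^2\le\|M_v\|_F^2/d_1^2,$$
where we used $d_1\le T_1^2$. Lemma 5 now gives
$$\mathbb E(x^\top\Phi^\top\Phi x')^2\le4b_1r_1/L^2\le5/\ell.$$
Summing over the columns of $V$ and of $B$ proves part 2. ∎

### F. Error Bounds

From now on take $\gamma=1/4$ and $\delta=1/20$, so that $\ell_0$ is an absolute constant. For $0<\epsilon\le1$, put
$$\ell(k,\epsilon)=\max\{\ell_0,\ \lceil1600k/\epsilon\rceil\}=O(k/\epsilon).$$

Let $V$ be an $n\times k$ isometry, let $V^\top B=0$, and take $\ell=\ell(k,\epsilon)$. By part 1 of Theorem 1, $\|(V^\top\Omega\Omega^\top V)^{-1}\|_2\le4$ with probability at least $0.95$. By part 2 and Markov's inequality, $\|V^\top\Omega\Omega^\top B\|_F^2\le100k\|B\|_F^2/\ell$ with probability at least $0.95$. Hence, with probability at least $0.9$,
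$$\operatorname{rank}(\Omega^\top V)=k,\qquad \Delta:=(\Omega^\top V)^\dagger\Omega^\top B\ \text{ satisfies }\ \|\Delta\|_F^2\le\epsilon\|B\|_F^2. \tag{12}$$
This also holds when $\ell>n$ and $\Omega=I$.

**Theorem 9 (Low rank approximation).** *Let $A\in\mathbb R^{m\times n}$, $k\le\min\{m,n\}$ and $0<\epsilon\le1$. Algorithm 1 with $\ell=\ell(k,\epsilon)$ uses $O(\log n)$ random bits, with a constant independent of $k$ and $\epsilon$. With probability at least $0.9$,*
$$\|A-\hat A_k\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$$
*and*
$$\|A-QQ^\top A\|_2^2\le\|A-A_k\|_2^2+\epsilon\|A-A_k\|_F^2.$$

*Proof.* Let $V$ contain the leading $k$ right singular vectors of $A$, and put $B=(A-A_k)^\top$. On the event (12), the matrix
$$A'=A\Omega(V^\top\Omega)^\dagger V^\top=A_k+\Delta^\top V^\top$$
has rank at most $k$, and its columns lie in the range of $Q$. Since $V^\top B=0$,
$$(A-A')(A-A')^\top=B^\top B+\Delta^\top\Delta.$$
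Among matrices with columns in the range of $Q$, the matrix $\hat A_k$ is a best rank-$k$ approximation in the Frobenius norm, and $QQ^\top A$ is a best approximation in the spectral norm. Both bounds follow by comparison with $A'$. ∎

In particular, given only $n$, $k$ and $\epsilon$, one can deterministically list $n^{O(1)}$ matrices with $O(k/\epsilon)$ columns in polynomial time. For every $A$, at least 90% of the list satisfies Theorem 9.

**Corollary 10.** *There is a sampling matrix $\Omega$ with $O(k/\epsilon)$ columns and $O(\log n)$ random bits for which the bounds of Theorem 9 hold with probability at least $0.8$. The product $A\Omega$ can be formed with $O(\operatorname{nnz}(A))+m\operatorname{poly}(k/\epsilon)$ arithmetic operations and hash evaluations.*

*Proof.* Let $C_0$ be an $n\times n'$ CountSketch matrix, with pairwise independent positions and four-wise independent signs. For all fixed $U$ and $U'$, it satisfies $\mathbb EC_0C_0^\top=I$ and the standard variance bound [5], [6]
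$$\mathbb E\|U^\top C_0C_0^\top U'-U^\top U'\|_F^2\le2\|U\|_F^2\|U'\|_F^2/n'.$$
Take $n'$ to be a power of two of order $k^2+k/\epsilon$, with a sufficiently large constant. If $n'>n$, take $C_0=I$ instead.

Put $V'=C_0^\top V$ and $B'=C_0^\top B$. By Markov's inequality, with probability at least $0.97$,
$$\sigma_k(V')\ge\tfrac12,\qquad\|V'^\top B'\|_F\le\tfrac{\sqrt\epsilon}8\|B\|_F,\qquad\|B'\|_F\le10\|B\|_F.$$

Let $\Omega=C_0\Omega'$, where $\Omega'$ is an independent copy of our matrix with accuracy $\epsilon/1600$. Write $V'=V''\Lambda$ with $V''$ an isometry, and let $B''$ be the component of $B'$ orthogonal to $V''$. On the event (12) for $\Omega'$, $V''$ and $B''$,
$$(\Omega^\top V)^\dagger\Omega^\top B=V'^\dagger B'+\Lambda^{-1}(\Omega'^\top V'')^\dagger\Omega'^\top B''.$$
Each term has Frobenius norm at most $\sqrt\epsilon\|B\|_F/2$. So (12) holds for $\Omega$, and the proof of Theorem 9 applies. The cost bound follows by computing $(AC_0)\Omega'$. ∎

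## VII. Least Squares Regression

**Theorem 11.** *Let $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and $0<\epsilon\le1$. Generate $\Omega$ as in Algorithm 1, with $\ell=\ell(d,\epsilon)=O(d/\epsilon)$ and $O(\log n)$ random bits. With probability at least $0.9$, every minimizer $x'$ of $\|\Omega^\top(Ax-b)\|_2$ satisfies*
$$\|Ax'-b\|_2^2\le(1+\epsilon)\min_x\|Ax-b\|_2^2 .$$

*Proof.* Let $V$ be an orthonormal basis of the range of $A$, and put $B=b-VV^\top b$. The proof of (12) applies, since $V$ has at most $d$ columns. On that event, $Ax'=VV^\top b+V\Delta$. Hence $\|Ax'-b\|_2^2=\|B\|_2^2+\|\Delta\|_2^2$. ∎

## VIII. The Amount of Randomness Required

### A. A lower bound

We include the usual dimension count for completeness.

**Proposition 12.** *Let $1\le k\le\ell<n$, and let $\Omega_1,\dots,\Omega_M$ be $n\times\ell$ matrices. Suppose that for every $n\times n$ matrix $A$ of rank at most $k$, some $A\Omega_i$ has the same range as $A$. Then $M>kn/(2\ell)$.*

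*Proof.* Put $f=\lfloor(n-1)/\ell\rfloor\ge n/(2\ell)$. If $M\le kf$, divide the list into at most $k$ groups of size at most $f$. For each group, choose a nonzero vector orthogonal to all columns of its matrices. Let $A$ be the orthogonal projector onto the span of these vectors. Then $\operatorname{rank}A\le k$, but $\operatorname{rank}(A\Omega_i)<\operatorname{rank}A$ for every $i$. ∎

A relative error guarantee requires exact recovery when $A$ has rank at most $k$. Any sampling matrix with $\ell=O(k/\epsilon)$ columns and $\ell<n$ therefore needs at least $\log(\epsilon n)-O(1)$ random bits. For fixed $\epsilon$, Theorem 9 matches this up to a constant factor.

### B. Summary of the classes of sampling matrices

Table I lists sufficient parameters for a $(1+\epsilon)$ rank-$k$ approximation, with $\epsilon$ and the success probability fixed.

**Table I. Samples and random bits.**

| Sampling matrix | Samples $\ell$ | Random bits |
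|---|---|---|
| Subsampled code matrix, dual distance $>k$ [1] | $O(k)$ | at least $n$ |
| $O(k)$-wise independent signs [4] | $O(k)$ | $O(k\log n)$ |
| CountSketch, then $O(\log k)$-wise independent signs | $O(k)$ | $O(\log n+\log^2k)$ |
| CountSketch [5], [6] | $O(k^2)$ | $O(\log n)$ |
| Constant independence, fixed $c>0$ [6] | $O(k^{1+c})$ | $O(\log n)$ |
| **Theorem 9** | $O(k)$ | $O(\log n)$ |

## IX. Conclusion

Error correcting codes yield sampling matrices for low rank approximation and regression that have the Gaussian order of sample size and use only $O(\log n)$ random bits. For large $\ell$, they also attain the Gaussian lower bound on the smallest singular value, up to any fixed additive error.

The threshold $\ell_0$ in our proof is very large, so we make no claim of a practical speedup. Our argument leaves three questions open for seeds of length $O(\log n)$. Can the largest singular value also be bounded by a constant when $\ell=O(k)$? Can the failure probability be made polynomially small in $k$? Can inverse polynomial conditioning be achieved with $\ell=k$, as asked in [10]?
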